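\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}_0}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A short route to the best strategies\\ for measuring a quantum state}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Embacher and Narnhofer determined all best strategies for estimating a mixed state of a two-level system by von Neumann measurements on individual copies. They judged a strategy by the determinant of its information matrix, or by the trace of the inverse. We obtain both classifications from one linear inequality for the three eigenvalues of this matrix. The rest of the proof is arithmetic with three positive numbers. The result holds exactly, with whole numbers of measurements, from three copies on.
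\bigskip

In dimensions larger than two, we show that mutually unbiased observables are best only for the tracial state, whichever of the two measures is used.
\bigskip

\noindent {\it PACS numbers}: 03.65.Wj, 03.65.Ta.
\end{abstract}

\section{Introduction}

An experimentalist receives $n$ copies of a $d$-level system in a mixed state $\tau$ and measures one observable on each. The precision with which the data locate $\tau$ is described by a positive matrix $\M$, the Fisher information. Which choices of observables make $\M$ as large as possible? The answer depends on how the size of $\M$ is measured, and on whether the choice may be adapted to $\tau$.
\bigskip

Wootters and Fields \cite{WF} studied a fixed family of $d+1$ observables. They averaged over the unknown state and found that mutually unbiased observables do best.
\bigskip

Embacher and Narnhofer \cite{EN} kept the dependence on $\tau$. Their main result, Lemmas 1 and 2 of \cite{EN}, describes for $d=2$ all strategies that maximize $\det\M$ and all that minimize $\Tr(\M^{-1})$. Each problem is treated with Lagrange multipliers for the directions and numbers of the measurements, followed by a rank argument. They also showed that in even dimensions $d\ge4$ their strategy of unbiased observables can be beaten with respect to the determinant. For the trace they left this question open.
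\bigskip

Another line of work starts from the quantum Fisher information $\mathcal J$. The minimal weighted mean square error for $d=2$ is due to Hayashi \cite{Hay} and to Gill and Massar \cite{GM}. The latter proved the inequality $\Tr(\mathcal J^{-1}\M)\le n(d-1)$. Yamagata \cite{Y1,Y2} gave streamlined proofs, and Suzuki \cite{Suz} treated the determinant and further criteria. This is the simplest earlier route known to us. One passes to $K=\mathcal J^{-1/2}\M\mathcal J^{-1/2}$, solves an extremal problem over positive matrices of bounded trace, and transforms the solution back. For $\Tr(\M^{-1})$ the extremal problem is solved by the Cauchy--Schwarz inequality for the matrices $K^{1/2}$ and $K^{-1/2}\mathcal J^{-1/2}$ \cite[Lemma 7]{Y2}. Some such step is needed there because $\M$ and $\mathcal J$ need not commute.
\bigskip

The present proof removes the matrix problem. It starts from the one-line identity (\ref{id}), which is the Gill--Massar relation in Bloch coordinates. Hou et al.\ \cite[Appendix B]{Hou} wrote this identity in the eigenbasis of $\M$ in order to realize a prescribed information matrix. The step we add is to bound its only state-dependent term by the largest eigenvalue of $\M$. This gives a linear constraint on three numbers which serves for both measures, and whose case of equality is already the eigenvector condition of \cite{EN}. No multipliers, quantum Fisher information, matrix square roots or transformations of $\M$ occur.
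\bigskip

Sections \ref{gen} and \ref{two} set up the problem, and Section \ref{best} contains the proof. Section \ref{high} is independent of it. There we recover the higher-dimensional result of \cite{EN} in a stronger form and answer the question about the trace.

\section{Strategies and measures of knowledge}
\label{gen}

Throughout, $\tau$ is an invertible density matrix on $\mathbb C^d$, and $\B$ is the real space of traceless hermitean operators with the inner product $(\xi|\eta)=2\Tr(\xi\eta)$. A {\it strategy} measures observables $B_1,\dots,B_m$ on $n_1,\dots,n_m$ copies, where $\sum_\beta n_\beta=n$ is fixed and $m$ is free. If $P_{\beta a}$ are the spectral projections of $B_\beta$, the symmetric operator $\M$ on $\B$ is defined by
\begin{equation}
(\xi|\M|\xi)=\sum_{\beta=1}^m n_\beta\sum_a\frac{\Tr^2(\xi P_{\beta a})}{\Tr(\tau P_{\beta a})}\,.
\label{M}
\end{equation}
In \cite{EN}, $\M^{-1}$ arises as the covariance of a Gaussian approximation to the posterior distribution. This motivates the following two notions, but is not used in any proof.
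\bigskip

\noindent{\bf a.) Volume}: A strategy is best if it maximizes $\det\M$.
\medskip

\noindent{\bf b.) Distance}: A strategy is best if it minimizes $\Tr(\M^{-1})$, which is taken to be infinite for singular $\M$.
\bigskip

As in the variational problem of \cite{EN}, the weights $n_\beta$ may be any positive real numbers. We return to whole numbers after Lemma 2.

\section{The information matrix in two dimensions}
\label{two}

For $d=2$ we write $\tau=\frac12(\one+\vec u\cdot\vec\sigma)$ with $|\vec u|<1$, and put
\begin{equation}
s=\sqrt{1-|\vec u|^2}\,.
\end{equation}
Multiples of $\one$ contribute nothing to (\ref{M}) and are left out. Every other observable has spectral projections $\frac12(\one\pm\vec c\cdot\vec\sigma)$ for some unit vector $\vec c$. For $\xi=\frac12\,\vec x\cdot\vec\sigma$ we have $(\xi|\xi)=|\vec x|^2$, and the inner sum in (\ref{M}) is
\[
\sum_\pm\frac{(\vec x\cdot\vec c)^2}{2(1\pm\vec u\cdot\vec c)}=\frac{(\vec x\cdot\vec c)^2}{1-(\vec u\cdot\vec c)^2}\,.
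\]
Thus $\M$ is the $3\times3$ matrix
\begin{equation}
\M=\sum_{\beta=1}^m n_\beta\,\frac{\vec c_\beta\,\vec c_\beta^{\;T}}{1-(\vec u\cdot\vec c_\beta)^2}\,.
\label{M2}
\end{equation}
We choose coordinates with $\vec u$ on the third axis. Measuring along the three axes $n_1,n_2,n_3$ times then gives
\begin{equation}
\M=\diag(n_1,\,n_2,\,n_3/s^2).
\label{axes}
\end{equation}

\section{All best strategies for $d=2$}
\label{best}

A singular $\M$ is never best, so let $0<\lambda_1\le\lambda_2\le\lambda_3$ be the eigenvalues of $\M$. The denominators of (\ref{M2}) cancel in the combination
\begin{equation}
\Tr\M-\vec u^{\,T}\M\vec u=\sum_\beta n_\beta=n.
\label{id}
\end{equation}
Now $\vec u^{\,T}\M\vec u\le\lambda_3|\vec u|^2$, with equality exactly when $\M\vec u=\lambda_3\vec u$. Hence
\begin{equation}
\boxed{\;\lambda_1+\lambda_2+s^2\lambda_3\le n,\quad\text{with equality if and only if }\M\vec u=\lambda_3\vec u.\;}
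\label{key}
\end{equation}
\smallskip

\noindent{\bf a.) The determinant}:\\
By (\ref{key}) and the inequality of arithmetic and geometric means,
\[
s^2\det\M=\lambda_1\cdot\lambda_2\cdot s^2\lambda_3\le(n/3)^3 .
\]
Equality holds exactly when (\ref{key}) is an equality and $\lambda_1=\lambda_2=s^2\lambda_3$. It is attained by (\ref{axes}) with $n_1=n_2=n_3$. This proves
\bigskip

\noindent{\bf Lemma 1} (Embacher and Narnhofer):\\
The maximum of $\det\M$ is $(n/3)^3/s^2$. A strategy attains it if and only if

{\it (i)} $\M$ has the eigenvalue $n/(3s^2)$ in the direction of $\vec u$, and

{\it (ii)} its remaining two eigenvalues are $n/3$.
\bigskip

\noindent{\bf b.) The trace of the inverse}:\\
By (\ref{key}) and Cauchy's inequality,
\[
n\Tr(\M^{-1})\ge(\lambda_1+\lambda_2+s^2\lambda_3)\Big(\frac1{\lambda_1}+\frac1{\lambda_2}+\frac1{\lambda_3}\Big)\ge(2+s)^2 .
\]
Equality holds exactly when (\ref{key}) is an equality and $\lambda_1=\lambda_2=s\lambda_3$. It is attained by (\ref{axes}) with $n_1:n_2:n_3=1:1:s$. This proves
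\bigskip

\noindent{\bf Lemma 2} (Embacher and Narnhofer):\\
The minimum of $\Tr(\M^{-1})$ is $(2+s)^2/n$. A strategy attains it if and only if

{\it (i)} $\M$ has the eigenvalue $n/\big(s(2+s)\big)$ in the direction of $\vec u$, and

{\it (ii)} its remaining two eigenvalues are $n/(2+s)$.
\bigskip

\noindent For $\vec u=0$ the direction in {\it (i)} is arbitrary, and both lemmas say $\M=\frac n3\one$. The proof of the main result is now complete. We add two remarks.
\bigskip

\noindent{\bf Whole numbers of measurements}:\\
The weights just used need not be integers. Both lemmas nevertheless remain true among strategies with integer weights, for every integer $n\ge3$. Only the attainment of the bounds has to be checked. Fix $t>0$ and measure once along each of the $n$ directions
\[
\big(\sqrt{2t}\,\cos(2\pi\beta/n),\ \sqrt{2t}\,\sin(2\pi\beta/n),\ 1\big),\qquad\beta=1,\dots,n .
\]
These are equally spaced on a cone around $\vec u$, as in the familiar harmonic frames. The sums of $e^{2\pi i\beta/n}$ and of $e^{4\pi i\beta/n}$ vanish, so (\ref{M2}) becomes
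\[
\M=\frac{n}{2t+s^2}\,\diag(t,t,1).
\]
The choice $t=s^2$ gives the matrix of Lemma 1, and $t=s$ gives that of Lemma 2. For $n<3$ every $\M$ is singular.
\bigskip

\noindent{\bf Comparing the two measures}:\\
Inequality (\ref{key}) explains why the same axis appears in both answers. Given any strategy, take the weights $\lambda_1$, $\lambda_2$ and $n-\lambda_1-\lambda_2$ in (\ref{axes}). This keeps the two smaller eigenvalues and strictly increases the largest, unless $\M\vec u=\lambda_3\vec u$ already holds. The alignment with $\vec u$ is therefore forced by every measure of knowledge that is a strictly increasing function of the eigenvalues, whether or not it is smooth or concave.

\section{Unbiased observables in higher dimensions}
\label{high}

Two orthonormal bases are {\it unbiased} if $\Tr(PP')=1/d$ whenever $P$ projects on a vector of the first and $P'$ on a vector of the second. For $d\ge3$ we improve on strategies built from such bases by rotating two vectors of one basis. Testing a design by a small transfer of weight is standard in statistics \cite{KW}, and the rotated projections are those of ``Strategy 2'' in \cite{EN}. In this section we use the inner product $\Tr(\xi\eta)$. This doubles $\M$ and does not affect the ranking of strategies.
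\bigskip

\noindent{\bf Rotating two basis vectors}
\medskip

\noindent For hermitean $X$, let $\hat X\in\B$ be the result of applying $\M^{-1}$ to the traceless part of $X$. Adding $\varepsilon\Tr^2(\xi X)$ to the form (\ref{M}) changes $\ln\det\M$ and $\Tr(\M^{-1})$, at $\varepsilon=0$, at the rates
\begin{equation}
\Tr(X\hat X)\qquad\text{and}\qquad-\Tr(\hat X^2),
\label{rates}
\end{equation}
respectively. Rates of several such terms add.

Suppose that $\M$ is invertible, that a basis $\{e_I\}$ is measured $n_1$ times, and that all other measured bases are unbiased to it. Put $e_{IJ}=|e_I\rangle\langle e_J|$ and $p_I=\tau_{II}$. The first basis contributes $n_1\sum_I\xi_{II}^2/p_I$ to (\ref{M}), and the others see only the off-diagonal part of $\xi$. So $\M$ splits into two blocks. For diagonal $X$ one verifies by substitution that
\begin{equation}
\hat X=\frac1{n_1}\sum_Ip_I\big(X_{II}-\Tr(\tau X)\big)\,e_{II}\,.
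\label{hat}
\end{equation}
This is the multinomial covariance, compare \cite{Zhu}. In particular, the inverse of the diagonal block has trace $(1-\sum_Ip_I^2)/n_1$.

Now fix $I<J$ and $\omega\in\{1,i\}$, and define
\begin{gather*}
X=\omega e_{IJ}+\bar\omega e_{JI},\qquad \Pi=e_{II}+e_{JJ},\qquad Z=e_{II}/p_I-e_{JJ}/p_J,\\
q=\Tr(\tau\Pi),\qquad v=\Tr(\tau X).
\end{gather*}
Since $\tau$ is invertible, $|v|<q$. In $\varepsilon$ of the $n_1$ measurements we replace the projections $e_{II},e_{JJ}$ by $\frac12(\Pi\pm X)$. Apply the identity
\[
\frac{a^2}{p}+\frac{b^2}{p'}=\frac{(a+b)^2}{p+p'}+\frac{pp'}{p+p'}\Big(\frac ap-\frac b{p'}\Big)^2
\]
to the old and to the new pair of outcomes. It shows that (\ref{M}) changes by $\varepsilon$ times
\begin{equation}
\frac{q}{q^2-v^2}\,\Tr^2\!\Big(\xi\big(X-\tfrac vq\,\Pi\big)\Big)-\frac{p_Ip_J}{q}\,\Tr^2(\xi Z).
\label{change}
\end{equation}
From (\ref{hat}) we get $\hat Z=(e_{II}-e_{JJ})/n_1$ and $\Tr(\Pi\hat\Pi)=q(1-q)/n_1$, while $\hat X$ is off-diagonal. With (\ref{rates}), at $\varepsilon=0$,
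\begin{equation}
\frac{\partial}{\partial\varepsilon}\ln\det\M=\frac{q}{q^2-v^2}\Big(\Tr(X\hat X)+\frac{v^2(1-q)}{q\,n_1}\Big)-\frac1{n_1}\,.
\label{ddet}
\end{equation}
\smallskip

\noindent{\bf The averaged strategy}
\medskip

\noindent In ``Strategy 1'' of \cite{EN}, $\{e_I\}$ is an eigenbasis of $\tau$. The other $n_2$ measurements use one basis unbiased to it, averaged over diagonal phases. Such a strategy exists in every dimension. One may conjugate the Fourier basis by the $3^d$ diagonal unitaries whose entries are cube roots of unity. Each resulting projection $P$ has $\Tr(\tau P)=1/d$, and the average of $\Tr^2(\xi P)$ over the phases is $d^{-2}\sum_{I\ne J}|\xi_{IJ}|^2$. So the off-diagonal block of $\M$ is $n_2$ times the identity, and
\[
\det\M\propto n_1^{\,d-1}\,n_2^{\,d(d-1)},\qquad
\Tr(\M^{-1})=\frac{1-\Tr(\tau^2)}{n_1}+\frac{d(d-1)}{n_2}\,.
\]
As found in \cite{EN}, the best divisions of $n$ for the two measures are
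\begin{equation}
\frac{n_1}{n_2}=\frac1d\qquad\text{and}\qquad\frac{n_1^2}{n_2^2}=\frac{1-\Tr(\tau^2)}{d(d-1)}\,.
\label{split}
\end{equation}
The right-hand sides are the averages of $\frac12(p_I+p_J)$ and of $p_Ip_J$ over all pairs $I<J$.

Let $d\ge3$ and $\tau\ne\one/d$, and rotate the eigenvectors belonging to the two smallest eigenvalues $p_1,p_2$. For this pair, both $\frac12(p_1+p_2)$ and $p_1p_2$ lie strictly below the averages. Here $v=0$ and $\hat X=X/n_2$. So (\ref{rates}) and (\ref{change}) give, at the respective divisions (\ref{split}),
\begin{align*}
\frac{\partial}{\partial\varepsilon}\ln\det\M&=\frac{2}{(p_1+p_2)\,n_2}-\frac1{n_1}>0,\\
\frac{\partial}{\partial\varepsilon}\Tr(\M^{-1})&=\frac{2}{p_1+p_2}\Big(\frac{p_1p_2}{n_1^2}-\frac1{n_2^2}\Big)<0 .
\end{align*}
The averaged strategy is therefore not best for either measure.
\bigskip

\noindent{\bf Complete families}
\medskip

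\noindent Keeping $d\ge3$ and $\tau\ne\one/d$, we turn to $d+1$ mutually unbiased bases in any position relative to $\tau$. (Fewer bases give a singular $\M$.) The traceless operators that are diagonal in these bases form $d+1$ orthogonal subspaces of dimension $d-1$, which together span $\B$. Each carries a block of $\M$ of the type (\ref{hat}). Let $\delta_\beta$ be the squared norm of the component of $\tau$ in the $\beta$-th subspace. Then $\sum_\beta\delta_\beta=\delta:=\Tr(\tau^2)-1/d>0$, and the inverse of the $\beta$-th block has trace $f(\delta_\beta)^2/n_\beta$, where $f(x)=\sqrt{1-1/d-x}$.

Cauchy's inequality and the concavity of $f$ on $[0,\delta]$ give
\[
n\Tr(\M^{-1})\ge\Big(\sum_\beta f(\delta_\beta)\Big)^2\ge\big(f(\delta)+d\,f(0)\big)^2 .
\]
The last expression is the value of $n\Tr(\M^{-1})$ for the best averaged strategy, which has just been beaten.

The determinant is proportional to $\prod_\beta n_\beta^{\,d-1}$, so we may assume equal weights. Number the bases so that $\delta':=\delta-\delta_1>0$, and consider all $d(d-1)$ rotations $(I,J,\omega)$ of the first basis. Multiplied by the positive number $n_1(q^2-v^2)/q$, the rate (\ref{ddet}) reads
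\begin{equation}
\Big[\,n_1\Tr(X\hat X)+v^2-q\,\Big]+\frac{2v^2(1-q)}{q}\,.
\label{last}
\end{equation}
The operators $X/\sqrt2$ form an orthonormal basis of the sum of the other $d$ subspaces. Summing over the rotations, we therefore have
\[
\sum n_1\Tr(X\hat X)=2(d-1-\delta'),\qquad\sum v^2=2\delta',\qquad\sum q=2(d-1).
\]
So the square brackets in (\ref{last}) add up to zero. The remaining terms have a positive sum, because $q<1$ for $d\ge3$ and some $v$ is nonzero. At least one rotation thus increases $\det\M$.
\bigskip

\noindent{\bf The tracial state}
\medskip

\noindent For $\tau=\one/d$, a projection of rank $r$ contributes $d-r$ per measurement to $\Tr\M$. Hence $\Tr\M\le nd(d-1)$ for every strategy. The averaged strategy with $n_2=dn_1$ and a complete family with equal weights both have $\M=\frac{nd}{d+1}\one$, which attains this bound. Since all eigenvalues are equal, they are best for both measures. Altogether we have shown
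\bigskip

\noindent{\bf Lemma 3}:\\
Let $d\ge3$ and let $\tau$ be invertible. For either measure of knowledge,

{\it (i)} if $\tau\ne\one/d$, then neither the averaged strategy nor any family of mutually unbiased bases is best, whatever the weights;

{\it (ii)} if $\tau=\one/d$, then the averaged strategy and every complete family are best for suitable weights.
\bigskip

The improvements in {\it (i)} are strict, so by continuity and homogeneity each survives rounding of the weights when $n$ is large. Lemma 3 does not identify the best strategies for $d\ge3$ and $\tau\neq\one/d$.

\end{document}
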